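# Complexity of 4- and 5-hop bounded disjoint paths problems with few shorter paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(s,t)$-path with at most $\ell$ edges is called $\ell$-bounded. The problems MEDP($\ell$) and MNDP($\ell$) ask for as many edge- or node-disjoint $\ell$-bounded paths as possible, and WEDP($\ell$) and WNDP($\ell$) ask for $k$ such paths of minimum weight. All four are flow problems if no $(s,t)$-path has fewer than $\ell$ edges. We ask how many shorter paths it takes to make them hard.

Let $d$ be the maximum number of disjoint $(\ell-1)$-bounded paths, $n$ the size of the graph, and $W$ the largest weight. We show that the NP-hard problems MEDP(4), WEDP(4), and WNDP(4) can be solved in randomized time $2^d\,\mathrm{poly}(n,W)$, however many paths are requested. For weights given in binary, a $(1+\varepsilon)$-approximation takes randomized time $2^d\,\mathrm{poly}(n,\log W,1/\varepsilon)$. Assuming the randomized form of FPT $\ne$ W[1], the factor $2^d$ cannot be lowered to $2^{o(d)}$. For every $\ell\ge5$, all four problems are W[1]-hard with parameter $d$.

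**Keywords:** Graph algorithms; length-bounded paths; parameterized complexity; matchings

## 1 Introduction

A communication network should offer several disjoint routes between two sites, so that it survives failures. These routes should also have few hops, so that delays stay small. If the hop limit equals the distance between the sites, the two goals are easy to reconcile. Every feasible route is then a shortest path, and a flow computation in the layered network of shortest paths finds optimal disjoint routes. All difficulty therefore comes from routes that are *shorter* than required. This paper asks how many of them an efficient algorithm can tolerate.

Formally, let $G=(V,E)$ be an undirected graph with source $s$, sink $t$, and weights $c_e\in\{0,\dots,W\}$, where $W\ge1$. Let $n=|V|+|E|$. Graphs are simple unless stated otherwise. The problems EDP($\ell$) and NDP($\ell$) ask whether there are $k\le n$ edge-disjoint or internally node-disjoint $\ell$-bounded $(s,t)$-paths. In MEDP($\ell$) and MNDP($\ell$) we maximize $k$. In WEDP($\ell$) and WNDP($\ell$) we minimize the total weight of $k$ such paths. Our parameter is

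$$d:=\text{the maximum number of disjoint }(\ell-1)\text{-bounded }(s,t)\text{-paths},$$

with the same kind of disjointness as in the problem at hand. A decision instance with $d\ge k$ is trivially positive, and $d$ may be far smaller than $k$.

**Table 1.** Known and new (bold) results in terms of $d$. An entry $2^d$ stands for randomized time $2^d\,\mathrm{poly}(n,W)$.

| $\ell$ | MNDP($\ell$) | WNDP($\ell$) | MEDP($\ell$) | WEDP($\ell$) |
|---|---|---|---|---|
| $\le3$ | P | P | P | P |
| $=4$ | P | $\mathbf{2^d}$ | $\mathbf{2^d}$ | $\mathbf{2^d}$ |
| $\ge5$ | **W[1]-hard** | **W[1]-hard** | **W[1]-hard** | **W[1]-hard** |

The classical complexity of these problems was determined by Itai et al. [9], Bley [4], and Bley and Neto [5]. The last paper shows that MEDP(4) is APX-complete, WEDP(4) is NPO-complete, and WNDP(4) is APX-hard. Its reductions create several disjoint 3-hop paths for every boolean variable. Menger's theorem holds for 3-bounded paths [12,13], and for $\ell=4$ the number $d$ is computable in polynomial time.

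Golovach and Thilikos [8] gave an algorithm with running time $2^{O(k\ell)}\mathrm{poly}(n)$. Faster algorithms for general set packing [3,17] apply as well, but all these bounds are superpolynomial in $k$. Disjoint paths that are nearly shortest are studied in [1]. A small detour alone does not help here, since $s$ and $t$ have distance $\ell-1$ in the hard instances of [5]. We are not aware of earlier work on the parameter $d$.

Our contribution is summarized in Table 1. In Section 2 we show that WEDP(4) is equivalent to a bipartite matching problem with color bounds that sum to at most $d$. This gives the $2^d$ algorithm and a lower bound of the same exponential order. It also shows that, with parallel edges and a source with three neighbors, EDP(4) is equivalent to bipartite Exact Matching [15]. Section 3 treats WNDP(4), and Section 4 treats $\ell\ge5$. For polynomially bounded weights, and under the assumption stated below, our question thus has the following answer. Randomized polynomial time extends exactly to $d=O(\log n)$ for the three hard 4-hop problems, and exactly to $d=O(1)$ for each $\ell\ge5$.

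We build on the hop-extended digraph and the matching model for WNDP(3) from [5]. The algebraic tool in Lemma 4 is standard [2,14,16]. Excluding subexponential time by encoding Clique in a logarithmic universe is also a known idea; see [10, Section 12.1]. The new ingredients are the reductions between paths and matchings and the construction for five hops.

Our randomized algorithms never return an infeasible solution, and they succeed with probability at least $1/2$. Our lower bounds assume FPT $\ne$ W[1] and do not use the Exponential Time Hypothesis. They hold against randomized algorithms if Clique has no randomized fixed-parameter algorithm. By $o(d)$ we mean $d/g(d)$ for a computable, non-decreasing, unbounded function $g$.

## 2 Edge-Disjoint 4-Bounded Paths

In this section $G$ may have parallel edges. We may assume that $s$ and $t$ are not adjacent. Otherwise we subdivide all edges $st$, keeping their total weights, and identify the new nodes. This changes neither $d$ nor the optimum.

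An instance of the *color-bounded matching problem* CBM consists of a multigraph $H$ with non-negative integer edge weights, a set $K$ of colors, a possibly empty set of colors on each edge, and integer bounds $b_\gamma\ge0$ for $\gamma\in K$. A perfect matching is *admissible* if each color $\gamma$ occurs on at most $b_\gamma$ of its edges. We seek an admissible perfect matching of minimum weight. In *bipartite* CBM, the graph $H$ is bipartite with sides of equal size, and each edge has at most one color.

We solve WEDP(4) as follows.

> **COLORFLOW**
> 1. Compute a cover $(S,T,Z)$ of size at most $d$.
> 2. Use the cover to turn the hop-extended digraph $G'$ into a bipartite CBM instance.
> 3. Compute an optimal admissible perfect matching.
> 4. Convert it into a flow in $G'$, uncross the flow paths, and return them.

Let $I=V\setminus\{s,t\}$. For $v\in I$, let $\sigma_v$ and $\tau_v$ be the numbers of edges joining $v$ to $s$ and to $t$. We form a digraph $D$ by directing the edges at $s$ away from $s$ and the edges at $t$ towards $t$. Every other edge becomes two opposite *inner arcs* of the same weight.

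**Lemma 1.** *Let $\ell\in\{3,4\}$. Any $k$ arc-disjoint $(s,t)$-walks in $D$ with at most $\ell$ arcs each can be turned, in polynomial time, into $k$ edge-disjoint $\ell$-bounded paths in $G$ of no greater weight.*

*Proof.* Shorten the walks to paths. Suppose two paths use the two arcs of one edge, in positions $i$ and $j$. Then $2\le i,j\le\ell-1$, so $|i-j|\le1$. Delete both arcs and join the initial part of each path to the final part of the other. The new walks have at most $\ell-1+|i-j|\le\ell$ arcs. The total number of arcs decreases, so repeating these steps proves the claim. ∎

A *cover* is a triple $(S,T,Z)$, where $S,T\subseteq I$ and $Z$ is the set of inner arcs $(u,v)$ with $u\notin S$ and $v\notin T$. Its *size* is $\sum_{u\in S}\sigma_u+\sum_{v\in T}\tau_v+|Z|$. Step 1 uses the usual network for 3-bounded cuts, cf. [13].

**Lemma 2.** *A cover of size at most $d$ can be computed in polynomial time.*

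*Proof.* For each $v\in I$, take arcs $(s,v')$ and $(v'',t)$ with the possibly zero capacities $\sigma_v$ and $\tau_v$. For each inner arc $(u,v)$, take a unit arc $(u',v'')$. An integer flow in this network gives arc-disjoint 3-arc paths in $D$, so its value is at most $d$ by Lemma 1.

Choose a minimum cut. Let $S$ and $T$ consist of the nodes whose arcs $(s,v')$ and $(v'',t)$, respectively, belong to it. The cut must also contain the unit arc of every member of $Z$. Hence the cover has size at most $d$. ∎

The hop-extended digraph $G'$ has the nodes $s$, $t$, and $v_1,v_2,v_3$ for $v\in I$. Each edge $sv$ gives an arc $(s,v_1)$, and each edge $vt$ gives an arc $(v_3,t)$. Each inner arc $e=(u,v)$ gives two arcs $e'=(u_1,v_2)$ and $e''=(u_2,v_3)$. All these arcs have capacity 1 and inherit their weights. There are also *waiting arcs* $(v_1,v_2)$ and $(v_2,v_3)$ of capacity $k$ and weight 0.

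Let $p_e,q_e\in\{0,1\}$ be the flows on $e'$ and $e''$. Let $x$ be the 0/1 flow on the arcs at $s$ and $t$, and write $x(s,v)$ and $x(v,t)$ for its totals on the arcs $(s,v_1)$ and $(v_3,t)$. Let $\delta^+(v)$ and $\delta^-(v)$ be the sets of inner arcs leaving and entering $v$. Consider the following system, for all inner arcs $e$ and all $v\in I$:

$$
\begin{aligned}
p_e+q_e&\le1, &&(1)\\
p(\delta^+(v))&\le x(s,v), &&(2)\\
q(\delta^-(v))&\le x(v,t), &&(3)\\
x(s,v)+(p+q)(\delta^-(v))&=x(v,t)+(p+q)(\delta^+(v)), &&(4)\\
\textstyle\sum_{u\in I}x(s,u)&=k. &&(5)
\end{aligned}
$$

Any $k$ edge-disjoint 4-bounded paths give a solution, in which $p$ and $q$ mark the inner arcs used in second and third position. Conversely, a solution becomes a flow of value $k$ in $G'$ when the slacks of (2) and (3) are placed on the waiting arcs. By (1), its flow paths are arc-disjoint walks in $D$, and Lemma 1 applies. So WEDP(4) amounts to finding a minimum weight 0/1 solution of (1)–(5).

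The constraints (1) prevent this from being a flow problem, and there may be many of them even if $d=1$. The point of Step 2 is to enforce them by the network and to give up a few of the constraints (2) and (3) instead.

**Lemma 3.** *Given a cover, one can construct in polynomial time a bipartite CBM instance with one color of bound $\sigma_u$ for each $u\in S$, one of bound $\tau_v$ for each $v\in T$, and one of bound 1 for each $e\in Z$. Its admissible perfect matchings and the 0/1 solutions of (1)–(5) can be converted into each other in polynomial time, preserving weight.*

*Proof.* We modify $G'$ for each inner arc $e=(u,v)\notin Z$, using a new node $m_e$ and a new arc of capacity 1 and weight 0.

- If $u\in S$, add the arc $(u_2,m_e)$ and let both $e'$ and $e''$ start at $m_e$.
- If $u\notin S$, so that $v\in T$, add the arc $(m_e,v_2)$ and let both $e'$ and $e''$ end at $m_e$.

Call the result $G''$. We determine when a 0/1 vector $(x,p,q)$ extends to a flow of value $k$ in $G''$.

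The value gives (5), and the new arcs give (1) for $e\notin Z$. Conservation at $v_1$ and $v_3$ determines the flow on the waiting arcs. Its non-negativity on $(v_1,v_2)$ is (2) if $v\notin S$, and is automatic if $v\in S$. Its non-negativity on $(v_2,v_3)$ is (3) if $v\notin T$, and is implied by (3) if $v\in T$. The upper bound $k$ on these arcs follows from the flow value. Finally, each inner arc $e=(u,v)$ still moves $p_e+q_e$ units from $\{u_1,u_2,u_3\}$ to $\{v_1,v_2,v_3\}$, so conservation at $v_2$ becomes (4).

Thus the solutions of (1)–(5) are exactly the integer flows of value $k$ in $G''$ that also satisfy (2) on $S$, (3) on $T$, and (1) on $Z$.

Next we pass from flows to matchings. Split every waiting arc into $k$ unit arcs. For each arc $a$, create nodes $a^{\rm in}$ and $a^{\rm out}$ joined by an *idle edge*. Join $a^{\rm out}$ to $\tilde a^{\rm in}$ whenever the head of $a$ is the tail of $\tilde a$. Add $k$ nodes adjacent to $a^{\rm in}$ for all $a$ leaving $s$, and $k$ nodes adjacent to $a^{\rm out}$ for all $a$ entering $t$. The non-idle edges at $a^{\rm in}$ are the *active edges* of $a$. They receive the weight of $a$, and all other edges receive weight 0.

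This graph is bipartite. In a perfect matching, the arcs whose idle edges are unused are paired up at every node other than $s$ and $t$, so they form a flow of value $k$. Every integer flow of value $k$ arises in this way.

It remains to assign the colors.

- The color of $u\in S$ goes on the idle edges of the arcs $(s,u_1)$ and on the active edges of $e'$ for all $e\in\delta^+(u)$. It is used $\sigma_u-x(s,u)+p(\delta^+(u))$ times, so its bound expresses (2).
- The color of $v\in T$ goes on the idle edges of the arcs $(v_3,t)$ and on the active edges of $e''$ for all $e\in\delta^-(v)$. Its bound expresses (3).
- The color of $e\in Z$ goes on the active edges of $e'$ and $e''$. Its bound expresses (1).

A node of $S\cap T$ has two distinct colors. No edge receives more than one color. ∎

Step 3 combines the Tutte matrix with a sieve over the colors. We include the proof because we need general bounds and weights.

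**Lemma 4.** *Consider a CBM instance with weights $w_e\le W$. Let $N$ be the number of its nodes, edges, and colors plus $\sum_\gamma b_\gamma$, and let $B=\prod_\gamma(b_\gamma+1)$. The instance can be solved in randomized time $B\cdot\mathrm{poly}(N,W)$, and approximated within $1+\varepsilon$ in randomized time $B\cdot\mathrm{poly}(N,\log W,1/\varepsilon)$.*

*Proof.* Let $\mathbb F$ be a field of characteristic 2 whose size is a sufficiently large polynomial in $N$ and $W$. Define

$$P(\xi,y,z)=\sum_{M}\ \prod_{e\in M}\Big(\xi_e\,z^{w_e}\prod_{\gamma\text{ on }e}y_\gamma\Big),$$

where $M$ ranges over all perfect matchings. This is the Pfaffian of the Tutte matrix with the bracketed terms as edge entries, summed over parallel edges. It can be evaluated in polynomial time as the unique square root of the determinant.

Let $Q$ be the part of $P\cdot\prod_\gamma(1+y_\gamma+\dots+y_\gamma^{b_\gamma})$ that is homogeneous of degree $\sum_\gamma b_\gamma$ in $y$. We evaluate $Q$ by substituting $\lambda y$ for $y$ and interpolating in $\lambda$. The coefficient of $\prod_\gamma y_\gamma^{b_\gamma}$ in $Q$ is

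$$R(\xi,z)=\sum_{M\text{ admissible}}z^{w(M)}\prod_{e\in M}\xi_e .$$

Choose sets $A_\gamma\subseteq\mathbb F$ with $|A_\gamma|=b_\gamma+1$. The coefficient formula of [11] states that

$$R(\xi,z)=\sum_{a\in\prod_\gamma A_\gamma}\frac{Q(\xi,a,z)}{\prod_\gamma\prod_{a'\in A_\gamma\setminus\{a_\gamma\}}(a_\gamma-a')}.$$

Indeed, by Lagrange interpolation the weighted sum over $A_\gamma$ maps $y_\gamma^j$ to 0 for $j<b_\gamma$ and to 1 for $j=b_\gamma$. Every other $y$-monomial of $Q$ has some exponent below its bound. Hence $R$ can be evaluated in time $B\cdot\mathrm{poly}(N,W)$.

Pick $\xi$ at random and interpolate $R$ in $z$. By the Schwartz–Zippel lemma, the lowest degree that occurs is the optimum value, except with probability $N/|\mathbb F|$. To find a matching, consider the edges in turn and delete each one whose deletion preserves this value. All tests are correct with probability at least $1/2$. We verify the result before returning it.

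For the approximation, try every edge weight $\mu$ as the largest weight in an optimal matching, and delete all heavier edges. If $\mu>0$, replace $w_e$ by $\lceil w_eN/(\varepsilon\mu)\rceil$. Solve these instances and return the best matching found. For the right $\mu$, the rounding loses at most $\varepsilon\mu$, which is at most $\varepsilon$ times the optimum. ∎

**Theorem 5.** *MEDP(4) can be solved in randomized time $2^d\mathrm{poly}(n)$. WEDP(4) can be solved in randomized time $2^d\mathrm{poly}(n,W)$, and approximated within $1+\varepsilon$ in randomized time $2^d\mathrm{poly}(n,\log W,1/\varepsilon)$.*

*Proof.* By Lemmas 2 and 3, the bounds in COLORFLOW sum to at most $d$. Since $b+1\le2^b$, we have $B\le2^d$, and Lemma 4 applies. For MEDP(4), use zero weights and try all $k$. ∎

In order to show that this dependence on $d$ is necessary, we first prove the converse of Lemma 3.

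**Lemma 6.** *Bipartite CBM reduces in polynomial time to WEDP(4) with $d\le\sum_\gamma b_\gamma$, preserving feasibility and the optimum value. If $H$ is simple and all bounds are 1, then $G$ is simple. Alternatively, using parallel edges, one can achieve that $s$ has at most $|K|+1$ neighbors.*

*Proof.* Let $X$ and $Y$ be the sides of $H$, and let $F$ be its set of colored edges. The graph $G$ consists of

- a path $(s,a_x,x)$ for each $x\in X$, and an edge $yt$ for each $y\in Y$;
- all uncolored edges of $H$, with their weights;
- a node $u_\gamma$ joined to $s$ by $b_\gamma$ edges, for each color $\gamma$;
- a path $(s,a_e,u_\gamma,v_e,t)$ and edges $xv_e$ and $v_ey$, for each edge $e=xy$ of color $\gamma$.

The edge $v_ey$ has the weight of $e$, and all remaining weights are 0. Let $k=|Y|+|F|$, which is the degree of $t$.

The only 3-bounded paths have the form $(s,u_\gamma,v_e,t)$, so $d\le\sum_\gamma b_\gamma$. Checking the possible middle nodes shows that the paths with four edges have the forms

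$$(s,a_x,x,y,t),\quad(s,a_x,x,v_e,t),\quad(s,a_f,u_\gamma,v_e,t),\quad(s,u_\gamma,v_e,y,t).$$

Let $M$ be an admissible perfect matching. For each uncolored edge of $M$, take the first path. For each $e\in F\cap M$, take the second and the fourth. For each $e\in F\setminus M$, take the third with $f=e$. This gives $k$ edge-disjoint paths with the weight of $M$.

Conversely, $k$ edge-disjoint 4-bounded paths use all edges at $t$. The path ending with $yt$ has the first or the fourth form, and so it selects an edge $e=xy$ of $H$. In the latter case it occupies $u_\gamma v_e$, which forces the path ending with $v_et$ to be $(s,a_x,x,v_e,t)$. In both cases, $e$ is responsible for a path of its own through the edge $a_xx$. Hence the selected edges form a perfect matching of the same weight. Each selected edge of color $\gamma$ uses one of the $b_\gamma$ edges $su_\gamma$, so the matching is admissible.

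For the last claim, identify all nodes $a_x$ and $a_e$. This creates no new forms of 4-bounded paths, and the argument is unchanged. ∎

Our lower bounds start from MULTICOLORED CLIQUE. Here we are given a graph $\Gamma$ whose $N$ nodes are partitioned into independent sets $V_1,\dots,V_h$, and we ask for a clique of size $h$. This problem is W[1]-hard with parameter $h$ [7]. For $i<j$, let $E_{ij}$ be the set of edges between $V_i$ and $V_j$. We may assume that $h\ge3$, that every $E_{ij}$ is non-empty, and that no node is isolated.

A *selector* is a bipartite graph consisting of two nodes joined by internally disjoint paths of odd length, called *tracks*. Each of its perfect matchings *selects* exactly one track: it consists of the odd-numbered edges of that track and the even-numbered edges of all others. Any track can be selected.

**Theorem 7.** *Let $g$ be computable, non-decreasing, and unbounded. Unless FPT = W[1], EDP(4) has no polynomial algorithm on simple graphs with $d\le g(n)\log n$. Under the same assumption, it has no algorithm with running time $2^{o(d)}\mathrm{poly}(n)$.*

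*Proof.* Give the nodes $v$ of $\Gamma$ distinct bit strings $(v[1],\dots,v[L])$, where $L=\lceil\log_2N\rceil$. We use the colors $(i,j,r,\beta)$ with $i\ne j$, $1\le r\le L$, and $\beta\in\{0,1\}$, all with bound 1. We assign lists of colors as follows.

- A node $v\in V_i$ gets the colors $(i,j,r,v[r])$ for all $j\ne i$ and all $r$.
- An edge $vw$ with $v\in V_i$ and $w\in V_j$ gets the colors $(i,j,r,1-v[r])$ and $(j,i,r,1-w[r])$ for all $r$.

The list of this edge is disjoint from that of $v'\in V_i$ exactly if $v'=v$, and likewise for $V_j$. So a choice of one member from every $V_i$ and every $E_{ij}$ has pairwise disjoint lists exactly if it is a clique.

Take one selector for each $V_i$ and each $E_{ij}$, with one track per member. The odd-numbered edges of a track carry the colors of its list, one each. The even-numbered edges are uncolored. An admissible perfect matching exists exactly if $\Gamma$ has a clique of size $h$.

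Lemma 6 gives an equivalent simple instance of EDP(4) with $N\le n\le\mathrm{poly}(N)$ and $d\le2h^2L\le4h^2\log N$. If $g(N)\ge4h^2$, the supposed algorithm decides it in polynomial time. Otherwise $N$ is bounded by a computable function of $h$, and we use brute force. This would give FPT = W[1].

Finally, a running time of $2^{d/g(d)}\mathrm{poly}(n)$ is polynomial for $d\le g(\lfloor\log n\rfloor)\log n$. So the second claim follows from the first. ∎

With parallel edges, $B$ can be much smaller than $2^d$. Recall that EXACT MATCHING asks for a perfect matching with a prescribed number of red edges in a graph with red and blue edges.

**Corollary 8.** *Let $r$ be fixed, and allow parallel edges.*

*(a) If some $r$ nodes of $I$ meet all $(s,t)$-paths with three edges, then WEDP(4) can be solved in randomized time $\mathrm{poly}(n,W)$.*

*(b) For $r\ge3$, EDP(4) on graphs in which $s$ has at most $r$ neighbors is equivalent to bipartite EXACT MATCHING under deterministic polynomial Turing reductions.*

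*Proof.* (a) Find such a set $C$ by enumeration. Let $S=C\cup\{v:\sigma_v=0\}$ and $T=C\cup\{v:\tau_v=0\}$. Then $Z=\emptyset$ and $B\le(n+1)^{2r}$, so Lemmas 3 and 4 apply.

(b) Asking for exactly $j$ red edges is the same as bounding red by $j$ and blue by $|X|-j$. Lemma 6 then gives an instance in which $s$ has at most three neighbors.

Conversely, apply Lemma 3 with $S=I$ and $T=\emptyset$, and delete the edges whose color has bound 0. At most $r$ colors remain. If $H$ has $m$ nodes, replace each edge of the $i$-th color by a path with $2m^{i-1}-1$ edges. Make the odd-numbered edges of these paths red and all other edges blue. The number of red edges in a perfect matching, written in base $m$, lists its color counts. It suffices to test the polynomially many admissible values. ∎

Du [6] has announced a deterministic polynomial algorithm for bipartite EXACT MATCHING. None of our results depends on it.

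## 3 Node-Disjoint 4-Bounded Paths

In this section we turn to WNDP(4). We again subdivide the edge $st$ if it exists. Let $R$ be the set of nodes adjacent to $s$ or $t$. A path $(s,u,v,w,t)$ is *chorded* if $v\in R$. A chorded path has a *shortcut*, that is, a 3-bounded $(s,t)$-path on a subset of its nodes. We call a chorded path *critical* if it is strictly cheaper than all its shortcuts.

**Theorem 9.** *Given a set $C\subseteq R$ that meets all critical paths, WNDP(4) can be solved in randomized time $2^{|C|}\mathrm{poly}(n,W)$, and approximated within $1+\varepsilon$ in randomized time $2^{|C|}\mathrm{poly}(n,\log W,1/\varepsilon)$. Such a set with $|C|\le d$ can be found in polynomial time.*

*Proof.* We begin with the last claim. Take the common neighbors of $s$ and $t$, together with a minimum node cover of the bipartite graph between the other neighbors of $s$ and the other neighbors of $t$. By König's theorem this set has at most $d$ nodes. It meets every 3-bounded path, and hence every chorded path.

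Given $C$, we construct a CBM instance. Its nodes are those of $R$, a copy $\hat v$ of each common neighbor $v$ of $s$ and $t$, and two copies $m',m''$ of each $m\in V\setminus(R\cup\{s,t\})$. Let $\hat R$ consist of $R$ and the nodes $\hat v$. We represent paths by edges as follows.

- A path $(s,v,t)$ gives the edge $v\hat v$.
- A path $(s,u,v,t)$ gives an edge $uv$.
- For a critical path, choose one of its nodes in $C$ and join its other two inner nodes by an edge.
- For $m\notin R\cup\{s,t\}$, a path $(s,u,m)$ gives the edge $um'$, and a path $(m,w,t)$ gives the edge $m''w$.

Each edge has the weight of the path it represents. The colors are the nodes of $C$, with bound 1, and an edge carries every node of $C$ on its path. We also add all edges $m'm''$, and $|\hat R|-2k$ new nodes adjacent to all of $\hat R$. These additional edges are uncolored and have weight 0.

A non-critical chorded path can be replaced by a shortcut at no extra cost. So if the instance is feasible, there is an optimal solution whose chorded paths are all critical. Each of its paths is represented by one or two edges, which together cover exactly two nodes of $\hat R$. In particular $|\hat R|\ge2k$; if this fails, we report infeasibility. The representing edges extend to an admissible perfect matching of the same weight.

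Conversely, consider an admissible perfect matching. For each $m$, it contains either $m'm''$ or two edges $um'$ and $m''w$ with $u\ne w$. The latter combine to a path $(s,u,m,w,t)$. The representing edges cover exactly $2k$ nodes of $\hat R$, so we obtain $k$ paths of the same total weight.

These paths are node-disjoint. A node of $C$ lies on at most one of them by its color bound. A node of $R\setminus C$ is covered by a matching edge for every path containing it. An inner node outside $R$ is used only through its two copies.

The claims now follow from Lemma 4 with $B=2^{|C|}$. ∎

If there are no critical paths, this is an ordinary matching problem, and WNDP(4) is solvable in deterministic polynomial time for arbitrary weights. This includes the case of the generalized triangle inequality from [4].

**Theorem 10.** *The lower bounds of Theorem 7 also hold for WNDP(4), even with weights in $\{0,1,2\}$.*

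*Proof.* Take the bipartite CBM instance from the proof of Theorem 7, with sides $X,Y$ and set $F$ of colored edges. The graph $G$ consists of

- edges $sx$ and $yt$ of weight 0, for $x\in X$ and $y\in Y$;
- a path $(x,m_e,y)$ with weights $1,1$, for each uncolored edge $e=xy$;
- edges $su_\gamma$ and $u'_\gamma t$ of weight 2, for each color $\gamma$;
- a path $(s,p_e,m_e,q_e,t)$ with weights $1,0,0,1$, and edges $xp_e$, $p_eu'_\gamma$, $u_\gamma q_e$, $q_ey$ of weight 0, for each edge $e=xy$ of color $\gamma$.

Let $k=|X|+|F|$. The 3-bounded paths are $(s,u_\gamma,q_e,t)$ and $(s,p_e,u'_\gamma,t)$. They have weight 3, and $d\le2|K|$. The paths with four edges are

$$(s,x,m_e,y,t),\quad(s,p_e,m_e,q_e,t),\quad(s,x,p_e,u'_\gamma,t),\quad(s,u_\gamma,q_e,y,t).$$

Each has weight 2 and contains exactly two of the $2k$ nodes in $X\cup Y\cup\{p_e,q_e:e\in F\}$.

A solution of weight at most $2k$ therefore consists of such paths and covers all these nodes. For each $e\in F$, it contains either the second path or both the third and the fourth. The colored edges of the latter kind, together with the uncolored edges whose path is used, form a perfect matching. This matching is admissible, because each $u_\gamma$ is used at most once. Conversely, every admissible perfect matching gives a solution of weight $2k$ in this way.

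Since $d\le8h^2\log N$, the proof concludes as for Theorem 7. ∎

## 4 Edge- and Node-Disjoint 5-Bounded Paths

For larger hop limits, a constant number of shorter paths is still harmless.

**Lemma 11.** *For fixed $\ell\ge5$, all four problems can be solved in time $n^{O(d+1)}$.*

*Proof.* Subdivide $st$ if it exists. Let $C$ be the set of edges, or of inner nodes, of a maximal family of disjoint $(\ell-1)$-bounded paths. At most $|C|\le\ell d$ paths of a solution meet $C$, and we enumerate them. After deleting $C$ and the edges or inner nodes of these paths, $s$ and $t$ have distance at least $\ell$. What remains is a flow problem in the layered network of shortest paths. ∎

In contrast to the case $\ell=4$, the degree of this polynomial must grow with $d$ unless FPT = W[1].

**Theorem 12.** *For every fixed $\ell\ge5$, EDP($\ell$) and NDP($\ell$) are W[1]-hard with parameter $d$.*

*Proof.* It suffices to treat $\ell=5$, since subdividing every edge at $s$ lengthens all $(s,t)$-paths equally. We reduce from MULTICOLORED CLIQUE.

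We first build a bipartite graph $H$ with sides $X$ and $Y$. For each $i$, it contains a selector with one track for each $v\in V_i$. The even-numbered edges of this track are $x_{v,e}y_{v,e}$, one for each edge $e$ of $\Gamma$ at $v$. In addition, $H$ contains an isolated edge $x_ey_e$ for each edge $e$ of $\Gamma$. Nodes named $x$ lie in $X$, and nodes named $y$ lie in $Y$.

To obtain $G$, join $s$ to all of $X$ and $t$ to all of $Y$, and subdivide each edge $f=xy$ of $H$ twice. This creates the path

$$P_f=(s,x,p_f,q_f,y,t).$$

For $f=x_{v,e}y_{v,e}$ we write $p_{v,e}$ and $q_{v,e}$. For each pair $i<j$, add two nodes $z_{ij}$ and $z'_{ij}$. For each $e=vw\in E_{ij}$ with $v\in V_i$ and $w\in V_j$, add the missing edges of the paths

$$A_e=(s,z_{ij},q_{v,e},\alpha_e,y_e,t),\qquad B_e=(s,x_e,\beta_e,p_{w,e},z'_{ij},t).$$

In the node-disjoint case, $\alpha_e$ and $\beta_e$ are new nodes. In the edge-disjoint case, $\alpha_e=y_{v,e}$ and $\beta_e=x_{w,e}$. In either case, $A_e$ conflicts with $P_f$ for $f=x_{v,e}y_{v,e}$, and $B_e$ conflicts with $P_f$ for $f=x_{w,e}y_{w,e}$. Let $k=|X|+\binom h2$, which is the degree of both $s$ and $t$.

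Assign levels to the nodes as follows.

| Level | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Nodes | $s$ | $X,\ \beta_e$ | $p_f,\ z_{ij}$ | $q_f,\ z'_{ij}$ | $Y,\ \alpha_e$ | $t$ |

Only the edges $sz_{ij}$ and $z'_{ij}t$ change the level by more than one. Every 4-bounded path uses one of them, so $d\le h(h-1)$.

We now list the 5-bounded paths. One that avoids these edges climbs one level per step, and is therefore some $P_f$. One that starts with $sz_{ij}$ continues to some $q_{v,e}$ with $e\in E_{ij}$ and $v\in V_i$. It cannot proceed to $p_{v,e}$, because neither this node nor its only other neighbor $x_{v,e}$ is adjacent to $t$. Hence it is $A_e$ or

$$A'_e=(s,z_{ij},q_{v,e},y_{v,e},t).$$

Symmetrically, a 5-bounded path that ends with $z'_{ij}t$ is $B_e$ or

$$B'_e=(s,x_{w,e},p_{w,e},z'_{ij},t),$$

where $w$ is the end of $e$ in $V_j$.

Suppose first that $\Gamma$ has a clique $v_1,\dots,v_h$ with $v_i\in V_i$. In the $i$-th selector, take the paths $P_f$ of the perfect matching that selects the track of $v_i$. For each edge $e$ of the clique, take $A_e$ and $B_e$. For each other edge $e$ of $\Gamma$, take $P_{x_ey_e}$. These $k$ paths are disjoint, since the even-numbered edges of the selected tracks are unused.

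Suppose conversely that we have $k$ disjoint 5-bounded paths. They use all edges at $s$ and $t$. We say that a path starts at its first inner node and ends at its last inner node. Each component of $H$ has equally many nodes in $X$ and $Y$, and each $P_f$ starts and ends in the same component. This gives the following balance condition.

> (∗) In each component of $H$, the number of paths of type $A$ or $A'$ that end there equals the number of paths of type $B$ or $B'$ that start there.

Applied to the component $x_ey_e$, it shows that $A_e$ is used exactly if $B_e$ is used. So for each pair $i<j$, the two paths through $sz_{ij}$ and $z'_{ij}t$ are either $A_e$ and $B_e$ for one $e\in E_{ij}$, or are of types $A'$ and $B'$.

Assume that the second case occurs, and choose such a pair with $i$ minimal. A path of type $A'$ ends in the $i$-th selector. By (∗), a path of type $B'$ starts there. That path belongs to a pair $(i',i)$ with $i'<i$, which contradicts the choice of $i$.

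Hence the first case always occurs. The paths $P_f$ then induce a perfect matching of every selector, and in the $i$-th selector it selects the track of some $v_i\in V_i$. Let $A_e$ and $B_e$ be used, where $e=vw\in E_{ij}$. By the conflicts noted above, the even-numbered edges $x_{v,e}y_{v,e}$ and $x_{w,e}y_{w,e}$ are unmatched. Thus $v=v_i$ and $w=v_j$. As this holds for all $i<j$, the nodes $v_1,\dots,v_h$ form a clique. ∎

Theorem 12 concerns feasibility. Unless FPT = W[1], it therefore excludes every approximation ratio for WEDP($\ell$) and WNDP($\ell$), $\ell\ge5$, in time $f(d)\,\mathrm{poly}(n)$ with computable $f$. By the argument of Theorem 7, it also excludes polynomial exact algorithms for $d\le g(n)$, for any $g$ as in that theorem.

## 5 Conclusion

The number $d$ of disjoint shorter paths separates four hops from five, although MEDP and WEDP have the same approximation classes for both limits. For $\ell=4$, each shorter path adds at most one unit of color bound to a matching problem. This gives randomized algorithms that are exponential only in $d$, exact for polynomially bounded weights and within $1+\varepsilon$ otherwise. For $\ell\ge5$, even feasibility is W[1]-hard in $d$.

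We leave open whether the factor $2^d$ can be attained deterministically, and whether WEDP(4) and WNDP(4) can be solved exactly in time $f(d)\,\mathrm{poly}(n,\log W)$. For WEDP(4) with parallel edges, Lemmas 2, 3, and 6 show that both questions are equivalent to their counterparts for bipartite CBM.
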